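# Non-simultaneous drift conditions for Adaptive Markov Chain Monte Carlo algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive MCMC algorithm with diminishing adaptation is known to be ergodic when its kernels satisfy polynomial drift and minorization conditions with the same constants. We keep a common target and test function, and let all the constants depend on the adaptive parameter $\Gamma_n$. Suppose that $P_\gamma V\le V-c(\gamma)V^\alpha+b(\gamma)$ with $0<\alpha\le1$, that $b(\Gamma_n)$ has bounded moments of some order $p>1-\alpha$, and that the minorization constants on suitable sublevel sets do not degenerate in probability. We prove that diminishing adaptation, at any speed, implies ergodicity if the variables $1/c(\Gamma_n)$ are stochastically dominated by a variable with a finite $\log\log$ moment when $\alpha<1$, or a finite $\log^*$ (iterated logarithm) moment when $\alpha=1$. Both tail conditions are exact: every tail that violates them admits a non-ergodic algorithm satisfying the other assumptions.

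## 1 Introduction

Adaptive Markov chain Monte Carlo (MCMC) algorithms, such as the adaptive Metropolis algorithm of Haario *et al.* [10], use their own output to choose the next transition kernel. Roberts and Rosenthal [14] (RR) showed that diminishing adaptation and containment together imply ergodicity, and derived containment from a simultaneous geometric drift condition. Bai [3] and Atchadé and Fort [2] (AF) extended this to polynomial drift.

The word "simultaneous" means that the same constants serve for all kernels. This often fails when the parameter is unbounded. For instance, a random-walk Metropolis kernel with a very large proposal variance hardly moves, so its drift is very weak. One may hope that it is enough for the parameter to be bounded in probability, as stated for geometric drift in [3, Remark 3.1].

We show that this is not enough, and determine exactly how much more must be asked of the tails. Write the drift condition as $P_\gamma V\le V-c(\gamma)V^\alpha+b(\gamma)$, and let $Z$ stochastically dominate every $1/c(\Gamma_n)$. Assume diminishing adaptation, a moment bound on $b(\Gamma_n)$, and a local form of the minorization condition. Then the condition for ergodicity is

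$$
\mathbb E\log\log Z<\infty\quad(0<\alpha<1),\qquad\qquad \mathbb E\log^*Z<\infty\quad(\alpha=1).
$$

Here $\log^*z$ is the number of logarithms needed to bring $z$ down to $1$ or below. Simultaneous drift corresponds to bounded $Z$. The two conditions are instances of one series test, which is exact for every drift rate between polynomial and geometric. Exactness means that no weaker tail bound guarantees ergodicity; a particular algorithm may still be ergodic without it.

Section 2 fixes the notation, and Section 3 reviews earlier results. Section 4 proves that the series test cannot be weakened. Section 5 gives our conditions and the main result (Theorem 5.2), which contains the main theorem of [3], together with applications to random-walk Metropolis algorithms.

## 2 Terminology

Let $\pi$ be a probability measure on a space $\mathcal X$ with a countably generated $\sigma$-algebra. Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be a jointly measurable family of Markov kernels with $\pi P_\gamma=\pi$. An *adaptive MCMC algorithm* is a process $(X_n,\Gamma_n)$, adapted to a filtration $(\mathcal F_n)$, with

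$$
\mathbb P(X_{n+1}\in\cdot\mid\mathcal F_n)=P_{\Gamma_n}(X_n,\cdot).\tag{1}
$$

Assumptions and conclusions refer to an arbitrary fixed initial point $X_0=x_0$. Put $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. The algorithm is *ergodic* if $\|\mathbb P(X_n\in\cdot)-\pi\|\to0$.

*Diminishing adaptation* means that $\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0$ in probability. *Containment* means that $M_\epsilon(X_n,\Gamma_n)$ is bounded in probability for each $\epsilon>0$, where $M_\epsilon(x,\gamma)=\inf\{k\ge1:\|P_\gamma^k(x,\cdot)-\pi\|<\epsilon\}$.

Let $V:\mathcal X\to[1,\infty)$ be measurable. We call the algorithm *locally uniformly ergodic* if there is a measurable $L:\mathcal Y\to[0,\infty)$ such that $L(\Gamma_n)$ is bounded in probability and

$$
\lim_{k\to\infty}\ \sup_{V(x)\le l,\ L(\gamma)\le l}\|P_\gamma^k(x,\cdot)-\pi\|=0\qquad\text{for every }l.\tag{2}
$$

This places no stability assumption on $X_n$.

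A *rate function* is a continuous nondecreasing $\varphi:[1,\infty)\to[1,\infty)$ such that $\varphi(1)=1$ and $\varphi(v)/v$ is nonincreasing. It is *at least polynomial* if $\varphi(v)\ge v^\alpha$ for some $\alpha>0$. We study the drift condition

$$
P_\gamma V\le V-c(\gamma)\varphi(V)+b(\gamma),\qquad\gamma\in\mathcal Y,\tag{3}
$$

with measurable $c:\mathcal Y\to(0,1]$ and $b:\mathcal Y\to[0,\infty)$. Its *tail function* is

$$
F(t)=\sup_{n\ge0}\mathbb P\big(1/c(\Gamma_n)>t\big).
$$

Following Douc *et al.* [8], put $H(v)=\int_1^v du/\varphi(u)$ and $a=H^{-1}$. Then $a'=\varphi(a)$, $a(s)\ge1+s$ and $(\log a)'\le1$. If $\varphi$ is at least polynomial, there is $\lambda>1$ such that

$$
a(s)\ge s^\lambda\quad\text{for all large }s.\tag{4}
$$

Define

$$
t_0=1,\qquad t_{i+1}=a(t_i),\qquad N_\varphi(t)=\#\{i\ge0:t_i<t\}.
$$

Our series test is

$$
\sum_{i\ge0}F(t_i)<\infty.\tag{5}
$$

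Say that a random variable $Z\ge e$ *dominates* a sequence $(\xi_n)$ if $\mathbb P(\xi_n>t)\le\mathbb P(Z>t)$ for all $n,t$. Then (5) says that the sequence $1/c(\Gamma_n)$ is dominated by some $Z$ with $\mathbb EN_\varphi(Z)<\infty$. There are two principal cases.

- If $\varphi(v)=v^\alpha$ with $0<\alpha<1$, then $a(s)=(1+(1-\alpha)s)^{1/(1-\alpha)}$. Hence $\log t_{i+1}/\log t_i\to1/(1-\alpha)$, and $N_\varphi(t)$ is asymptotic to a positive multiple of $\log\log t$.
- If $\varphi(v)=v$, then $t_{i+1}=e^{t_i}$ and $N_\varphi=\log^*$.

## 3 Simultaneous Drift Conditions

We use the following result.

**Theorem 3.1** (Roberts and Rosenthal [14]). *Diminishing adaptation and containment imply ergodicity.*

The theorem that we extend reads as follows. All its constants are independent of $\gamma$, and test functions are taken to be at least $1$.

**Theorem 3.2** (Bai [3, Theorem 5.3]). *Assume diminishing adaptation, irreducibility of each kernel, and $P_\gamma^m(x,\cdot)\ge\delta\nu_\gamma$ on a set $C$ with $\pi(C)>0$, where $\delta>0$ and the $\nu_\gamma$ are probability measures. Assume that a positive power of the largest test function below is $\pi$-integrable. Then each of the following implies ergodicity.*

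*(a) There are $V_0\le\dots\le V_q$, bounded on $C$, such that for $k<q$ we have $P_\gamma V_{k+1}\le V_{k+1}-V_k+b_k\mathbf 1_C$, and $(1-\alpha_k)V_k\ge b_k$ off $C$ with $\alpha_k\in(0,1)$. Moreover, either $q>2$, or $q=2$ and $V_1\le f(V_0)$ for an increasing $f$.*

*(b) $P_\gamma V\le V-cV^\alpha+b\mathbf 1_C$, where $c>0$, $0<\alpha<1$, and $cV^\alpha\ge b$ off $C$.*

*(c) $P_\gamma V_1\le V_1-V_0+b\mathbf 1_C$, where $V_0\ge b$ off $C$, and $V_1(X_n)$ is bounded in probability.*

**Remark 3.1.** AF [2, Theorem 2.1] replace the drift condition by a return-time condition that is also uniform in the parameter. They discuss this restriction in their Section 2.4.3. The subgeometric upper bounds of Brown and Rosenthal [4] likewise assume simultaneous drift.

**Remark 3.2.** Non-uniform constants have been treated in several ways.

1. Fort *et al.* [9] allow parameter-dependent constants in a geometric drift condition, and obtain containment when both the constants and $V(X_n)$ are bounded in probability. Chotard [6] assumes that both the state and the parameter are bounded in probability. Our problem is to deduce the stability of the state from the marginal laws of the parameter.
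2. Saksman and Vihola [15] balance the growth of the constants against the step sizes of a stochastic approximation. Andrieu *et al.* [1] prove recurrence using a joint Lyapunov function for the state and the parameter. Theorem 5.2 assumes no particular form or speed of adaptation.
3. Craiu *et al.* [7], and Chimisov *et al.* [5] under their local drift condition, confine adaptation to a bounded part of the state space. We make no such modification.

## 4 The necessary condition for ergodicity

The counterexamples use one kernel that mixes well and others that hardly move. We wait for a rare large excursion and then, with a small probability, hold the chain there. After its release the chain needs a long time to return. During that time the procedure is repeated at a much lower level. Little mass is held at any one time, but the released masses add up.

Write $a^{\circ\ell}$ for the $\ell$-fold iterate of $a$.

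**Proposition 4.1.** *Let $\varphi$ be at least polynomial. Fix $P=P_{\gamma_*}$ and measurable functions $R:\mathcal X\to[0,\infty)$ and $K:\mathcal Y\to[0,\infty)$. Suppose that for every large integer $h$ there are an integer $T(h)\ge h$ and a parameter $\gamma(h)$ such that:*

- *H1: $\int P(x,dy)\,(R(x)-R(y))^+\le1$ for all $x$;*
- *H2: from any point, the chain with kernel $P$ visits $\{R\ge h\}$ at one of the times $0,\dots,T(h)$ with probability at least $1/2$;*
- *H3: $P_{\gamma(h)}(x,\{R<h\})\le1/(hT(h))$ whenever $R(x)\ge h$;*
- *H4: $T(h)$ and $K(\gamma(h))$ are at most $a^{\circ\ell}(h)$, with $\ell$ independent of $h$.*

*Let $G:[0,\infty)\to[0,1]$ be nonincreasing, with $G(t)\to0$ and $\sum_iG(t_i)=\infty$. Then, from any $x_0$, there is an adaptive algorithm such that*

$$
\mathbb P(\Gamma_n\ne\gamma_*)\to0,\qquad\limsup_n\|\mathbb P(X_n\in\cdot)-\pi\|=1,\tag{6}
$$

*and $\mathbb P(K(\Gamma_n)>t)\le G(t)$ for all $n$ and all $t\ge K(\gamma_*)$. There is also an algorithm satisfying (6) and $\sup_n\mathbb EN_\varphi(K(\Gamma_n))<\infty$.*

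The first part of (6) implies diminishing adaptation.

*Proof:* Choose a large integer $h_1$, and put $T_j=T(h_j)$ and $h_{j+1}=T_j^3$. The $T_j$ increase and $T_j\ge j+1$, so

$$
h_j\ge j\,(1+T_1+\dots+T_{j-1}).\tag{7}
$$

By (4) and (H4), $h_{j+1}$ is bounded by a fixed iterate of $a$ evaluated at $h_j$. Hence there is an integer $r$ such that $K(\gamma(h_j))\le t_{rj}$ for all $j\ge1$. Put $\eta_j=G(t_{rj})$. Then $\eta_j\to0$, and $\sum_j\eta_j=\infty$ because $G$ is monotone.

Partition the positive integers into consecutive finite intervals $I_1,I_2,\dots$ with $\sum_{j\in I_k}\eta_j\ge k$. The algorithm runs in rounds. Round $k$ consists of the stages $j\in I_k$, taken in *decreasing* order, and stage $j$ lasts $T_j$ steps.

At the start of stage $j$, toss an independent coin with success probability $\eta_j$. If it succeeds and no capture has yet occurred in this round, declare a *capture* when the chain first visits $\{R\ge h_j\}$ during the stage, endpoints included. Use $\gamma(h_j)$ from the capture until the end of that stage. Use $\gamma_*$ at all other times.

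If step $n$ belongs to stage $j$, then $\Gamma_n\in\{\gamma_*,\gamma(h_j)\}$ and $\mathbb P(\Gamma_n\ne\gamma_*)\le\eta_j$. This gives the first part of (6). For $t\ge K(\gamma_*)$, the probability $\mathbb P(K(\Gamma_n)>t)$ is zero if $t\ge t_{rj}$, and is at most $\eta_j\le G(t)$ otherwise.

By (H2), round $k$ has no capture with probability at most $\prod_{j\in I_k}(1-\eta_j/2)\le e^{-k/2}$. Condition on a capture in stage $j$. By (H3), the stage ends with $R\ge h_j$ except with probability at most $1/h_j\le1/j$. By (7), the rest of the round has at most $h_j/j$ steps, all using $P$. By (H1) and Markov's inequality, $R$ decreases by more than $h_j/2$ during these steps with probability at most $2/j$.

Since $h_j\ge j\ge k$, at the end $n_k$ of round $k$ we have

$$
\mathbb P\big(R(X_{n_k})<k/2\big)\le e^{-k/2}+3/k.
$$

As $\pi(R<k/2)\to1$, this proves (6). For the last assertion take $\eta_j=1/j$ instead, and use $N_\varphi(t_{rj})=rj$. □

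**Theorem 4.2** (The necessity of the series test). *Let $\varphi$ be at least polynomial, and let $G$ be as in Proposition 4.1. There is a locally uniformly ergodic algorithm on a countable space which satisfies diminishing adaptation, (3) with constant $b$, and $F(t)\le G(t)$ for $t\ge2$, but for which (6) holds. If $\varphi(v)=v^\alpha$ with $0<\alpha<1$, the kernels can be taken to be Metropolis kernels.*

*Proof:* Let $\mathcal X=\{0,1,\dots\}$, $V(x)=a(x)$ and $R(x)=x$. Put

$$
P(x,x-1)=1\quad(x\ge1),\qquad P(0,y)=q_y=\frac{1}{z(1+y)^2a(y)}\quad(y\ge0),
$$

where $z\in[1,2]$ is the normalizing constant. The kernel $P$ is irreducible and aperiodic. Its invariant law is $\pi(x)\propto\sum_{y\ge x}q_y$, which is summable because $a(y)\ge1+y$.

We have $PV(0)\le2$. For $x\ge1$ and $0\le u\le1$,

$$
\varphi(a(x-u))\ge\varphi(a(x))\frac{a(x-u)}{a(x)}\ge e^{-u}\varphi(a(x)).
$$

Integrating over $u$ gives $a(x)-a(x-1)\ge\varphi(a(x))/2$. Therefore $PV\le V-\varphi(V)/2+2\cdot\mathbf 1_{\{0\}}$.

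For $\gamma\in\mathcal Y=\{1,2,\dots\}$ define

$$
P_\gamma=(1-\gamma^{-1})I+\gamma^{-1}P.\tag{8}
$$

Then (3) holds with $c(\gamma)=1/(2\gamma)$ and $b=2$. Take $\gamma_*=1$ and $K=1/c$.

Condition (H1) is clear. From any point below $h$, the chain reaches $\{R\ge h\}$ within $h$ steps with probability at least $q_h$. So (H2) holds with $T(h)=h\lceil1/q_h\rceil$, and (H3) holds with $\gamma(h)=hT(h)$. Both $T(h)$ and $2\gamma(h)$ are at most $6a(h)^5$, so (4) gives (H4).

Apply Proposition 4.1. The parameter $\Gamma_n$ is bounded in probability. Condition (2) holds with $L(\gamma)=\gamma$, since each $P_\gamma$ is ergodic and the supremum is over a finite set.

For the Metropolis version, let $r=2/(1-\alpha)$, $\mathcal X=\{1,2,\dots\}$, $\pi(x)\propto x^{-r}$ and $V(x)=x^r$. Let $P$ be the Metropolis kernel with proposals $x\pm1$. For $x\ge2$,

$$
PV(x)-V(x)=\tfrac12x^r\big[(1-1/x)^r-(1+1/x)^{-r}\big]=-\tfrac r2x^{r-2}+O(x^{r-3}).
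$$

Since $V^\alpha=x^{r-2}$, we get $PV\le V-V^\alpha/2+b$ for some $b$. The mean hitting time of $h$ from below is at most $\sum_{x<h}2/\pi(x+1)\le4h^{r+1}$. The preceding argument now applies to (8), with $T(h)=\lceil8h^{r+1}\rceil$. □

**Remark 4.1.** For $\varphi(v)=v$, the first family satisfies $P_\gamma V\le(1-1/(2\gamma))V+2\cdot\mathbf 1_{\{0\}}$ and $P_\gamma(0,\{0\})\ge1/2$. Thus geometric drift holds simultaneously on every compact subset of $\mathcal Y$, and $\Gamma_n$ converges in probability. Containment nevertheless fails, by Theorem 3.1. The assertion in [3, Remark 3.1] therefore needs an additional assumption.

The next example concerns $b$. Its jumps are timed to take effect together, a device also used by Pemantle and Rosenthal [13].

**Example 4.3.** Let $\varphi(v)=v^\alpha$ with $0<\alpha<1$. Take the first kernel $P$ in the proof above, and attach to the state a label that is drawn afresh from $\mathrm{Unif}[0,1]$ at each step. Let $P_{u,k}$ agree with this kernel, except that from states with label $u$ the first coordinate jumps to $2k$.

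This changes the kernel on a null set, so it preserves the target. Condition (3) holds with $c=1/2$ and $b(u,k)=2+a(2k)$. Condition (2) holds with $L(u,k)=k$, since after one step the modified chain almost surely follows the original kernel.

Choose $N_i\uparrow\infty$ and times $n_i>n_{i-1}+N_i^2$. At time $n_i-k$, for $N_i<k\le N_i^2$, use $P_{u,k}$ with probability $1/k$, independently, where $u$ is the current label. Otherwise use the original kernel. Adaptation diminishes, $L(\Gamma_n)$ is bounded in probability, and $\sup_n\mathbb E\,b(\Gamma_n)^{1-\alpha}<\infty$.

With probability $1-1/N_i$, at least one forced jump occurs in the $i$th block. The first coordinate at time $n_i$ then exceeds $N_i$, so the algorithm is not ergodic.

## 5 Ergodicity under Non-simultaneous Drift

We first record a bound for a single kernel. Its proof uses a weighted oscillation in the manner of Hairer and Mattingly [11], and is given in Section 5.4.

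**Lemma 5.1.** *Let $\pi P=\pi$, and let $P^m(x,\cdot)\ge\delta\nu$ on $C$, with $\delta>0$ and $\nu$ a probability measure. Suppose that $PV\le V-W+b\mathbf 1_C$, where $W\ge c>0$ everywhere and $W\ge b$ off $C$. Then, for $k\ge1$,*

$$
\|P^k(x,\cdot)-\pi\|\le\int\min\Big\{1,\ \frac{V(x)+V(y)+m(2b+c)/\delta}{ck}\Big\}\,\pi(dy).
$$

By dominated convergence the bound tends to zero, without any moment assumption on $\pi$.

### 5.1 Conditions

- **B1:** the algorithm is locally uniformly ergodic with respect to $V$.

**Remark 5.1.** This follows from a minorization condition with varying constants. Suppose that (3) holds and that

$$
P_\gamma^{m(\gamma)}(x,\cdot)\ge\delta(\gamma)\nu_\gamma\quad\text{on }C_\gamma=\{c(\gamma)\varphi(V)\le2b(\gamma)\}.
$$

Lemma 5.1 applies with $W=c(\gamma)\varphi(V)/2$, and gives (2) for $L=1/c+b+m/\delta$. So (B1) holds whenever this $L(\Gamma_n)$ is bounded in probability. No moment of $m(\Gamma_n)$ or $1/\delta(\Gamma_n)$ is needed. The algorithms of Theorem 4.2 satisfy this form of the condition, since their sublevel sets are finite.

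- **B2:** the drift condition (3) holds, and $\beta:=\sup_n\mathbb E\,b(\Gamma_n)<\infty$.

For nested drift conditions we use instead:

- **B3:** there are a measurable $\bar V\ge V$, a set $C$ with $\sup_C\bar V<\infty$, and functions $c,b$ as in Section 2 with $\sup_n\mathbb E\,b(\Gamma_n)<\infty$, such that $\bar V$ is finite and
$$
P_\gamma V\le V-c(\gamma)\ \text{ off }C,\qquad P_\gamma\bar V\le\bar V-c(\gamma)V+b(\gamma)\mathbf 1_C.
$$

### 5.2 Main Result

**Theorem 5.2.** *Suppose that an adaptive MCMC algorithm satisfies diminishing adaptation and (B1). In each of the following cases $V(X_n)$ is bounded in probability, containment holds, and the algorithm is ergodic.*

*(i) (B2) holds, $\varphi$ is at least polynomial, and $\sum_iF(t_i)<\infty$.*

*(ii) Condition (3) holds with $\varphi(v)=v^\alpha$, $0<\alpha\le1$, and $\sup_n\mathbb E\,b(\Gamma_n)^p<\infty$ for some $p>1-\alpha$. Moreover, the sequence $1/c(\Gamma_n)$ is dominated by a variable $Z$ with*

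$$
\mathbb E\log\log Z<\infty\ \text{ if }\alpha<1,\qquad\mathbb E\log^*Z<\infty\ \text{ if }\alpha=1.
$$

*(iii) (B3) holds, and the sequence $1/c(\Gamma_n)$ is dominated by a variable $Z$ with $\mathbb E\log\log Z<\infty$.*

*(iv) (B2) holds with an arbitrary rate function, and there are $\kappa_i\ge1$ and $2\le s_i\uparrow\infty$ such that*

$$
\sum_i\Big(F(\kappa_i)+\frac{\kappa_i\,s_{i+1}}{a(s_i)}\Big)<\infty.\tag{9}
$$

**Remark 5.2.**

1. By Theorem 4.2, the tail conditions in (i) and (ii) are exact. By Example 4.3, $p>1-\alpha$ cannot be replaced by $p=1-\alpha$ when $\alpha<1$. For rates that are not at least polynomial, we claim only the sufficiency of (9).
2. By Markov's inequality, (5) holds if $\sup_n\mathbb E\,N_\varphi(1/c(\Gamma_n))^{1+\epsilon}<\infty$ for some $\epsilon>0$. The last assertion of Proposition 4.1 shows that $\epsilon=0$ does not suffice for ergodicity.

**Remark 5.3.** Theorem 3.2 is the case of constant coefficients. In all its cases Lemma 5.1 gives (B1) with constant $L$. Case (a) then follows from (iii) with $V=V_1$, $\bar V=V_2$ and $c=1$. Case (b) follows from (ii), and case (c) from Lemma 5.6 below. The irreducibility assumption, the moment condition on $\pi$ and the function $f$ are not used.

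In practice the parameter is often an average over past states. The tail condition can then be verified without knowing beforehand that the algorithm is stable.

**Corollary 5.3.** *Assume (B2) with $\varphi(v)=v^\alpha$, $0<\alpha<1$. Suppose that for some $\rho>0$, $A<\infty$ and $0<\epsilon<\alpha\rho/(1+\rho)$,*

$$
\mathbb E\,c(\Gamma_n)^{-\rho}\le A\max_{k\le n}\mathbb EV(X_k)^\epsilon\qquad\text{for all }n.\tag{10}
$$

*Then both sides of (10) are bounded in $n$. Under diminishing adaptation and (B1), the algorithm is ergodic.*

### 5.3 Examples

Let $\pi$ have a positive, continuously differentiable density on $\mathbb R^d$. Assume that, for some $\tau>1$,

$$
\lim_{|x|\to\infty}\frac{x\cdot\nabla\log\pi(x)}{|x|^\tau}=-\infty,\qquad\limsup_{|x|\to\infty}\frac{x\cdot\nabla\pi(x)}{|x|\,|\nabla\pi(x)|}<0.\tag{11}
$$

Gaussian targets satisfy (11). Fix $\lambda_0\in(0,1]$, and let $\mathcal Y$ be the set of covariance matrices $\Sigma\succeq\lambda_0I$. Let $P_\Sigma$ be the Metropolis kernel with proposal $N(x,\Sigma)$, and let $|\Sigma|$ be the largest eigenvalue of $\Sigma$.

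Put $V=(\sup\pi/\pi)^{1/2}$. Saksman and Vihola [15, Section 5] proved that under (11) there are finite constants $A$ and $b$ such that, for all $\Sigma\in\mathcal Y$,

$$
P_\Sigma V\le V-c(\Sigma)V+b,\qquad1/c(\Sigma)=\max\{1,A\det(\Sigma)^{1/2}\}.\tag{12}
$$

The sublevel sets of $V$ are compact. On each of them, the kernels with $|\Sigma|\le l$ satisfy a common one-step minorization. By Lemma 5.1, (B1) holds whenever $|\Sigma_n|$ is bounded in probability.

**Example 5.4** (The $\log^*$ threshold for random-walk Metropolis). Consider any diminishing adaptation of $\Sigma_n\in\mathcal Y$. If the sequence $|\Sigma_n|$ is dominated by $Z$ with $\mathbb E\log^*Z<\infty$, the algorithm is ergodic. Indeed, $\log^*(AZ^{d/2})\le\log^*Z+O(1)$, so Theorem 5.2(ii) applies.

This condition is exact if in addition $\pi(x)\ge\exp(-|x|^r)$ for some $r$ and all large $|x|$. To see this, use Proposition 4.1 with $\varphi(v)=v$, $\gamma_*=I$, $K(\Sigma)=|\Sigma|$ and $R(x)=|x|/\sqrt d$.

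Condition (H1) holds because a standard normal vector has mean length at most $\sqrt d$. Fix a unit ball whose centre has norm $\sqrt d\,h+1$. From any $x$ with $R(x)<h$, the probability of proposing and accepting a point of this ball is at least $\exp(-h^{r'})$, for a fixed $r'\ge1$ and all large $h$. So (H2) holds with $T(h)=\lceil\exp(h^{r'})\rceil$.

A proposal with covariance $\sigma^2I$ falls in $\{R<h\}$ with probability at most $(\sqrt d\,h/\sigma)^d$. So (H3) holds with $\sigma=\sqrt d\,h^2T(h)$, and (H4) holds with $\ell=2$.

Thus, even for a standard normal target, an adaptive random-walk Metropolis algorithm can satisfy $\mathbb P(\Sigma_n=I)\to1$ while its distance from the target tends to $1$ along a subsequence.

**Example 5.5** (Adaptive Metropolis with arbitrary vanishing step sizes). Assume (11). Let $w_n\in[0,1]$ be any deterministic sequence tending to zero. Fix $\theta>0$, $\mu_0$ and $S_0\succeq0$, and put $\Sigma_n=\theta S_n+\lambda_0I$, where

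$$
\begin{aligned}
\mu_{n+1}&=(1-w_n)\mu_n+w_nX_{n+1},\\
S_{n+1}&=(1-w_n)S_n+w_n(X_{n+1}-\mu_n)(X_{n+1}-\mu_n)^{T}.
\end{aligned}
$$

This algorithm is ergodic. By convexity, $\mathbb E|\mu_n|^2$ and $\mathbb E\operatorname{tr}S_n$ are bounded by a constant times $1+\max_{k\le n}\mathbb E|X_k|^2$. By (11), $|x|^2=O(V(x)^\epsilon)$ for every $\epsilon>0$. Hence (12) gives (B2) with $\alpha=1/2$, and (10) with $\rho=2/d$ and any $\epsilon>0$.

Corollary 5.3 shows that $\mathbb E|X_n|^2$ and $\mathbb E|\Sigma_n|$ are bounded. This gives (B1), and also $\mathbb E\|\Sigma_{n+1}-\Sigma_n\|_{\rm op}=O(w_n)$. The distance between two Metropolis kernels is at most the $L^1$ distance between their proposal densities, which is Lipschitz in $\Sigma$ on $\mathcal Y$. So adaptation diminishes, and ergodicity follows.

### 5.4 Proof of Theorem 5.2

*Proof of Lemma 5.1:* Put $A=m(2b+c)/\delta$ and let $0\le f\le1$. We show by induction on $k$ that, for all $x,y$,

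$$
ck\,|P^kf(x)-P^kf(y)|\le V(x)+V(y)+A.\tag{13}
$$

For $k\le m$ this follows from $cm\le A$. Let $k>m$, and write $\Delta=|P^kf(x)-P^kf(y)|\le1$.

If $x$ and $y$ are not both in $C$, then $PV(x)+PV(y)\le V(x)+V(y)-c$. Integrating (13) at $k-1$ against $P(x,\cdot)\otimes P(y,\cdot)$ gives $c(k-1)\Delta\le V(x)+V(y)+A-c$. Adding $c\Delta\le c$ gives (13).

If $x,y\in C$, write $P^m=\delta\nu+(1-\delta)Q$ on $C$. Since $P^mV\le V+mb$, (13) at $k-m$ gives

$$
c(k-m)\Delta\le(1-\delta)\big(QV(x)+QV(y)+A\big)\le V(x)+V(y)+A-cm.
$$

Adding $cm\Delta\le cm$ gives (13). Finally, integrate over $y$ with respect to $\pi$. □

**Lemma 5.6.** *If (B1) holds and $V(X_n)$ is bounded in probability, then containment holds.*

*Proof:* By (2), $M_\epsilon$ is bounded on $\{V\le l\}\times\{L\le l\}$. The probability that $(X_n,\Gamma_n)$ lies outside this set tends to zero as $l\to\infty$, uniformly in $n$. □

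It remains to bound $V(X_n)$. We use a family of bounded test functions, indexed by $s\ge2$. Under (B2), put

$$
U_s=\min\{1,\ V/a(s)\}.
$$

Under (B3), put

$$
U_s=\min\{1,\ V/s,\ 2\bar V/s^2\}.
$$

In the latter case we take $\varphi(v)=\sqrt v$, so that $a(s)=(1+s/2)^2\le s^2$. We also replace $b$ by $2(b+\sup_C\bar V)$, and define $\beta$ with this new $b$.

In both cases $U_s$ decreases pointwise to zero as $s\to\infty$, and each $U_s$ equals $1$ outside a sublevel set of $V$.

**Lemma 5.7.** *Under (B2) or (B3), for $s\ge2$ and $0\le\theta\le c(\gamma)$,*

$$
P_\gamma U_s\le U_{s+\theta}+b(\gamma)/a(s).\tag{14}
$$

*Proof:* There is nothing to prove at points where $U_{s+\theta}=1$.

Assume (B2), and consider a point where $V<w:=a(s+\theta)$. There $\varphi(V)\ge V\varphi(w)/w$. Also $a(s)\ge w-\theta\varphi(w)$, because $a'\le\varphi(w)$ on $[s,s+\theta]$. Hence

$$
P_\gamma V\le V\Big(1-\frac{\theta\varphi(w)}w\Big)+b(\gamma)\le\frac{a(s)}wV+b(\gamma).
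$$

Dividing by $a(s)$ gives (14).

Assume (B3). On $C$ we have $P_\gamma U_s\le2P_\gamma\bar V/s^2\le b(\gamma)/a(s)$. Off $C$, put $w=s+\theta$. If $U_w=V/w$, then $V\le w$ and

$$
P_\gamma U_s\le\frac{V-\theta}{w-\theta}\le\frac Vw.
$$

If $U_w=2\bar V/w^2$, then $V\ge2\bar V/w$. Therefore $P_\gamma\bar V\le(1-2\theta/w)\bar V\le s^2\bar V/w^2$, and again $P_\gamma U_s\le U_w$. □

The next proposition is the main step. The index $s$ is lowered at the random speed $c(\Gamma_k)$. Weak drift is then paid for once per block of steps, however long the block is.

**Proposition 5.8.** *Assume (B2) or (B3). Let $\kappa_i\ge1$ and $2\le s_i\uparrow\infty$. For all $j$ and $n$,*

$$
\mathbb EU_{s_j}(X_n)\le U_{s_j}(x_0)+\sum_{i\ge j}e_i,\qquad e_i:=2F(\kappa_i)+\frac{3\beta\kappa_is_{i+1}}{a(s_i)}.\tag{15}
$$

*For a given $n$, the supremum defining $F$ may be restricted to times at most $n$.*

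*Proof:* Fix $i$, and put $T=\lceil2\kappa_is_{i+1}\rceil\le3\kappa_is_{i+1}$. If $n<T$, then (14) with $\theta=0$ gives

$$
\mathbb EU_{s_i}(X_n)\le U_{s_i}(x_0)+\beta n/a(s_i)\le U_{s_i}(x_0)+e_i.\tag{16}
$$

Suppose that $n\ge T$. Define

$$
\sigma_{n-T}=s_{i+1},\qquad\sigma_{k+1}=\max\{s_i,\ \sigma_k-c(\Gamma_k)\}\quad(n-T\le k<n).
$$

Then $\sigma_{k+1}$ is $\mathcal F_k$-measurable and $0\le\sigma_k-\sigma_{k+1}\le c(\Gamma_k)$. By (1) and (14),

$$
\mathbb E\big[U_{\sigma_{k+1}}(X_{k+1})\mid\mathcal F_k\big]\le U_{\sigma_k}(X_k)+b(\Gamma_k)/a(s_i).
$$

Summing over $k$, and using $0\le U_s\le1$, we obtain

$$
\mathbb EU_{s_i}(X_n)\le\mathbb EU_{s_{i+1}}(X_{n-T})+\beta T/a(s_i)+\mathbb P(\sigma_n>s_i).
$$

If $\sigma_n>s_i$, then $\sum_{k=n-T}^{n-1}c(\Gamma_k)<s_{i+1}\le T/(2\kappa_i)$. More than $T/2$ of these steps must then have $1/c(\Gamma_k)>\kappa_i$. The expected number of such steps is at most $TF(\kappa_i)$, so Markov's inequality gives $\mathbb P(\sigma_n>s_i)\le2F(\kappa_i)$. Thus

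$$
\mathbb EU_{s_i}(X_n)\le\mathbb EU_{s_{i+1}}(X_{n-T})+e_i.\tag{17}
$$

Apply (17) successively with $i=j,j+1,\dots$. The time index decreases at each application, so after finitely many of them (16) applies. Since $U_{s_i}(x_0)\le U_{s_j}(x_0)$ for $i\ge j$, we get (15). □

**Lemma 5.9.** *If $\varphi$ is at least polynomial, then (5) implies (9) for suitable sequences $(\kappa_i)$ and $(s_i)$.*

*Proof:* Take $\lambda$ from (4), and choose $\epsilon>0$ with $\mu:=\lambda(1-2\epsilon)>1$. Starting from a large $s_0\ge2$, put

$$
s_{i+1}=a(s_i)^{1-2\epsilon},\qquad\kappa_i=a(s_i)^\epsilon.
$$

Then $s_{i+1}\ge s_i^\mu$, and $\kappa_is_{i+1}/a(s_i)=a(s_i)^{-\epsilon}\le s_i^{-\epsilon}$ is summable.

Choose an integer $r$ with $\mu^r\ge\max\{1/\epsilon,\,1/(1-2\epsilon)\}$. Then

$$
s_{i+r+1}\ge s_{i+1}^{\mu^r}\ge a(s_i),\qquad\kappa_{i+r}\ge s_{i+r}^\epsilon\ge s_i.
$$

The first inequality gives $s_{k(r+1)}\ge t_k$ by induction. The second then gives $\kappa_{i+r}\ge t_{\lfloor i/(r+1)\rfloor}$. Hence $\sum_iF(\kappa_i)\le r+(r+1)\sum_kF(t_k)<\infty$. □

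*Proof of Theorem 5.2:* Condition (9) is assumed in case (iv). In cases (i) and (iii) it follows from Lemma 5.9, with $\varphi(v)=\sqrt v$ in case (iii). Proposition 5.8 then gives

$$
\lim_{j\to\infty}\ \sup_n\mathbb EU_{s_j}(X_n)=0.
$$

Since $U_{s_j}=1$ outside a sublevel set of $V$, the sequence $V(X_n)$ is bounded in probability. Lemma 5.6 gives containment, and Theorem 3.1 gives ergodicity.

In case (ii) we may assume $p\le1$. We change the test function by a power, as in Jarner and Roberts [12, Lemma 3.5]. Note that $V-c(\gamma)V^\alpha\ge0$. Jensen's inequality, subadditivity and concavity give

$$
P_\gamma V^p\le\big(V-c(\gamma)V^\alpha\big)^p+b(\gamma)^p\le V^p-p\,c(\gamma)(V^p)^{\alpha'}+b(\gamma)^p,
$$

where $\alpha'=1-(1-\alpha)/p\in(0,1]$. Thus (B2) holds for $V^p$, which has the same sublevel sets as $V$. The new inverse drift coefficients are dominated by $Z/p$, and $\alpha'=1$ exactly when $\alpha=1$. So case (i) applies. □

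*Proof of Corollary 5.3:* Put $\zeta=\alpha\rho/(1+\rho)$ and $m_N=\max_{n\le N}\mathbb E\,c(\Gamma_n)^{-\rho}$. This is finite by (10), because $\mathbb EV(X_k)\le V(x_0)+k\beta$.

For $n\le N$, apply Proposition 5.8 with $s_i=2^i$ and $\kappa_i=a(s_i)^{\alpha/(1+\rho)}$, $i\ge1$. We may replace $F(\kappa_i)$ by $m_N\kappa_i^{-\rho}=m_Na(s_i)^{-\zeta}$. Since $s\le a(s)^{1-\alpha}/(1-\alpha)$, we also have $\kappa_is_{i+1}/a(s_i)=O(a(s_i)^{-\zeta})$. The ratios $a(s_{i+1})/a(s_i)$ lie between two constants greater than $1$. Summing (15), we find $A_1$, independent of $N$, such that

$$
\mathbb P(V(X_n)\ge v)\le A_1(1+m_N)v^{-\zeta}\qquad(n\le N,\ v\ge1).
$$

Consequently, for every $v_0\ge1$,

$$
\max_{n\le N}\mathbb EV(X_n)^\epsilon\le v_0^\epsilon+A_1(1+m_N)\frac{\epsilon}{\zeta-\epsilon}v_0^{\epsilon-\zeta}.\tag{18}
$$

For $v_0$ large, independently of $N$, (10) and (18) give $m_N\le Av_0^\epsilon+(1+m_N)/2$. Hence $m_N$ is bounded, and by (18) so is $\mathbb EV(X_n)^\epsilon$. Finally $F(t)=O(t^{-\rho})$, so (5) holds and Theorem 5.2(i) applies. □
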